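\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\newcommand{\step}[1]{\smallskip\textbf{#1.}}

\begin{document}

\title[Sobolev approximation in neural tree spaces]{On the approximation of multi-layer ReLU functions together with their derivatives\\ \footnotesize{Optimal Sobolev rates in neural tree spaces}}
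\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the direct approximation theorem of E and Wojtowytsch for the neural tree spaces $\W^L$ from $L^2$ to Sobolev and H\"older norms. Up to logarithms, networks with $L$ hidden layers and $N$ non-zero weights converge in $W^{s,p}$ like $N^{-\alpha}$, where $\alpha=\frac12\min\{1-\frac s2,\,1+\frac1p-s\}$, for all $0\le s<1+\frac1p$. For every $L\geq2$, no larger exponent is valid in all dimensions. In particular, gradients converge in $L^2$ like $N^{-1/4}$, with constants independent of the dimension, and the Monte-Carlo rate known for one hidden layer fails. In each fixed dimension $d\geq3$ we find the exact exponent for $s\le1$, $sp\le2$ and every depth. For two hidden layers, the exponent in $H^1$ is $\frac14+\frac3{4d}$.

The main tool is a seminorm which compares the square of a gradient with the Hessian of a convex function.
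\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A direct approximation theorem says how many parameters a neural network needs to reproduce the functions of a given class to a given accuracy. In regression, accuracy is measured in $L^2$. When networks discretize variational problems or differential equations, the relevant error involves derivatives. One would like to know whether these also converge at a rate which survives in high dimension, and what the best such rate is.

With one hidden layer, the gradient comes at little extra cost. Barron functions can be approximated at the Monte-Carlo rate $N^{-1/2}$ \cite{Bar}, and Siegel \cite{Sie} obtained $N^{-\frac12-\frac3{2d}}$ in $L^\infty$ and $N^{-\frac12-\frac1{2d}}$ in $W^{1,\infty}$. For $L$ hidden layers, E and Wojtowytsch \cite{EW} introduced the neural tree spaces $\W^L$. Their direct approximation theorem gives an $L^2$-error of order $m^{-1/2}$ with layers of widths $m,m^2,\dots,m^L$, which is the rate $N^{-1/(2L)}$ in the number of non-zero weights. They also prove convergence in H\"older norms, without a rate, and ask whether their $L^2$-rate can be improved.

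The related results known to us concern function values or other target classes. Barron and Klusowski \cite{BK} sparsify deep networks in $L^2$ under a stronger condition than a path-norm bound. Nakhleh and Nowak \cite{NN} bound the $L^p$-entropy of the unit ball of $\W^L$ by $\eps^{-2}$ up to logarithms, and Maiale \cite{Mai} shows that its $L^2$-entropy is of larger order for $L=2$ than for $L=1$. Li and Yang \cite{LY} give $W^{1,p}$-bounds for norm-constrained networks when the target lies in a classical Sobolev space.

This article determines how fast the derivatives of functions in $\W^L$ can be approximated. Up to powers of $\log N$, we prove the following.

\begin{enumerate}
\item For $1\le p\le\infty$ and $0\le s<1+1/p$, networks with $L$ hidden layers, $N$ non-zero weights and polylogarithmic path-norm achieve the error $N^{-\alpha(s,p)}$ in $W^{s,p}$, where
\begin{equation}\label{eq alpha}
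\alpha(s,p)=\frac12\min\Big\{1-\frac s2,\ 1+\frac1p-s\Big\}
\end{equation}
(Theorem \ref{thm A}). For first derivatives, the constants are independent of the dimension as well (Theorem \ref{thm C}).
\item For every $L\geq2$ and all these $(s,p)$, the exponent $\alpha(s,p)$ is the largest one which holds in all dimensions (Corollary \ref{cor sharp}). Thus the dimension-independent exponent in $H^1$ drops from $1/2$ to $1/4$ when a second hidden layer is added, and it does not drop further.
\item In each dimension $d\geq3$, we find the exact exponent for all $L\geq2$, $s\le1$ and $sp\le2$ (Theorems \ref{thm B} and \ref{thm lower}). In $H^1$ it is $\frac14+\frac3{4d}$ for $L=2$ and $\frac14+\frac3{d(d+3)}$ for $L=3$, and it decreases strictly with $L$.
\end{enumerate}

The difficulty is that $\nabla\sigma(g)=1_{\{g>0\}}\nabla g$ jumps across the zero set of $g$. With one hidden layer, $g$ is affine and can be copied exactly. With more layers, $g$ must be approximated, and the jump moves. We measure this effect by a seminorm, the convex energy. It behaves like the $H^1$-seminorm under the activation and under random sampling, but it permits uniform approximation at the same rate as the Lipschitz seminorm.

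Section \ref{sec convex} introduces the convex energy. Section \ref{sec free} combines it with multilevel sampling to obtain dimension-independent rates, which are sharpened for fixed dimension in Section \ref{sec fixed}. Matching lower bounds follow in Section \ref{sec lower}, and Section \ref{sec conclusion} lists what is left open. The results which we quote from the literature are stated in the appendix.

\subsection{Conventions and notation}
We work on $Q=[-1,1]^d$ and write $\|\cdot\|_p$ for the $L^p$-norm with respect to normalized Lebesgue measure on $Q$. The Euclidean norm is $|\cdot|$, and $\sigma(z)=\max\{z,0\}$. For non-integer $s$, $W^{s,p}=W^{s,p}(Q)$ is the Slobodeckij space, or the H\"older space if $p=\infty$. We call $(s,p)$ \emph{admissible} if $1\le p\le\infty$ and $0\le s<1+1/p$. For a Lipschitz function $u$ on $\R^d$, we set $\Lambda(u)=\sum_k\|\partial_ku\|_{L^\infty(\R^d)}$. Truncation is denoted by $T_\delta z=\max\{-\delta,\min\{z,\delta\}\}$. Finally,
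\[
\Delta_vu(x)=u(x+v)-2u(x)+u(x-v),\qquad \omega(u,t)_p=\sup_{|v|\le t}\|\Delta_vu\|_{L^p(\{x\,:\,x\pm v\in Q\})}.
\]

A network with $L$ hidden layers is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_0$ with affine $A_i$. Its \emph{size} is the number of non-zero weights and biases, and $\NN_L(N)$ is the set of such networks of size at most $N$. Sizes add when networks of equal depth are added. By $u=\sigma(u)-\sigma(-u)$, a further layer changes the size by at most a constant factor.

Constants $C,c>0$ may depend on $d$, $s$, $p$ and the depths involved, while $C_L$ depends only on $L$. We write $A\la B$ if $A\le C(\log 2N)^CB$.

\section{Neural trees and convex functions}\label{sec convex}

\subsection{Neural tree spaces}
A \emph{tree} of depth $0$ is an affine function, and its \emph{path-norm proxy} is the $\ell^1$-norm of its $d+1$ coefficients. A tree of depth $L$ is a finite sum $\sum_ia_i\sigma(g_i)$, where the $g_i$ are trees of depth $L-1$. If these have path-norm proxies $\kappa_i$, then the sum has path-norm proxy $\sum_i|a_i|\kappa_i$. A tree of depth $L$ is a network with $L$ hidden layers.

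Let $\T^L$ be the set of trees of depth $L$ with path-norm proxy at most $1$. The unit ball of $\W^L=\W^L(Q)$ is the closure of $\T^L$ in $C^0(Q)$, see \cite[Section 3]{EW} or \cite[Section 2]{NN}. The reader may take this as the definition. Every $f\in\T^L$ satisfies $\|f\|_\infty\le1$ and $\Lambda(f)\le1$. If $L\geq1$, the homogeneity of $\sigma$ gives
\begin{equation}\label{eq expectation}
f=\E\big[\eps\,\sigma(g)\big]
\end{equation}
for a random pair $(\eps,g)$ with finitely many values in $\{\pm1\}\times\T^{L-1}$.

Networks are well known to be differences of convex functions. We need a quantitative form of this fact, which is related to the bounds along lines in \cite{NN}.

\begin{lemma}\label{lem control}
For $g\in\T^L$, there is a piecewise affine function $\Phi$ on $\R^d$ with $\Lambda(\Phi)\le L$ such that $\Phi+\phi(g)$ is convex for every convex $1$-Lipschitz function $\phi:\R\to\R$.
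\end{lemma}

\begin{proof}
Since $\phi$ is a supremum of affine functions with slopes in $[-1,1]$, it is enough that $\Phi\pm g$ be convex. For $L=0$ take $\Phi=0$. If $\Phi$ works for $g$, then $\Phi'=\Phi+\sigma(-g)$ works for $\pm\sigma(g)$, because
\[
\Phi'+\sigma(g)=\Phi+|g|,\qquad \Phi'-\sigma(g)=\Phi-g.
\]
Moreover $\Lambda(\Phi')\le\Lambda(\Phi)+1$. Averaging as in \eqref{eq expectation} completes the induction.
\end{proof}

\begin{lemma}\label{lem interpolation}
Let $(s,p)$ be admissible. If $\|u\|_{\W^L}\le1$ and $\|u\|_\infty\le\delta\le1$, then
\[
\|u\|_{W^{s,p}}\le C\log(2/\delta)\,\delta^{2\alpha(s,p)}.
\]
In particular, $\T^L$ is dense in the unit ball of $\W^L$ with respect to the $W^{s,p}$-norm.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial, so let $s>0$. For $g\in\T^L$ we have $|\Delta_vg|\le\Delta_v\Phi$. The function $w=\Phi(\cdot+v)-\Phi$ is bounded by $L|v|$, whence
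\[
\int_Q\Delta_v\Phi\d x=\int_Qw\d x-\int_{Q-v}w\d x\le C|v|^2.
\]
Passing to uniform limits gives $\omega(u,t)_1\le Ct^2$. As also $\omega(u,t)_\infty\le C\min\{\delta,t\}$, H\"older's inequality yields
\[
\omega(u,t)_p\le C\min\{\delta,t\}^{1-1/p}\min\{\delta,t^2\}^{1/p}.
\]
Up to the constant, the right hand side is $t^{1+1/p}$ on $(0,\delta)$, $\delta^{1-1/p}t^{2/p}$ on $(\delta,\sqrt\delta)$, and $\delta$ on $(\sqrt\delta,1)$. Integrating in \eqref{eq besov}, we obtain the bound $C\log(2/\delta)(\delta^{1+1/p-s}+\delta^{1-s/2})$.
\end{proof}

\subsection{Definition of the convex energy}

\begin{definition}
Let $u$ be a Lipschitz function on $Q$. A convex Lipschitz function $\Psi:\R^d\to\R$ \emph{dominates} $u$ if
\[
(\partial_vu)^2\le\partial_v^2\Psi\qquad\text{for all }v\in\R^d
\]
as distributions in the interior of $Q$. The \emph{convex energy} of $u$ is
\[
[u]=\inf\big\{\Lambda(\Psi)^{1/2}:\Psi\text{ dominates }u\big\}.
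\]
\end{definition}

The energy is finite, since $\Psi$ may be taken to be a large multiple of $|x|^2$ on $Q$.

\begin{remark}
This is a real counterpart of the complex Sobolev space of Dinh and Sibony \cite{DS}, in which $\mathrm du\wedge\mathrm d^cu$ is bounded by a positive closed current.
\end{remark}

\subsection{Properties}

\begin{lemma}\label{lem properties}
Let $u,u_1,u_2,\tilde g$ be Lipschitz functions on $Q$, let $g\in\T^L$ and $\delta>0$.
\begin{enumerate}
\item If $|\partial_vu|\le|\partial_vu_1|+|\partial_vu_2|$ almost everywhere for every $v$, then $[u]\le[u_1]+[u_2]$. Thus $[\cdot]$ is a seminorm. It satisfies $\|\nabla u\|_2\le[u]$.
\item If $\Psi$ dominates $u$ and $x,x+v\in Q$, then
\[
|u(x+v)-u(x)|^2\le\Psi(x+2v)-\Psi(x+v)-\Psi(x)+\Psi(x-v).
\]
\item $[T_\delta g]^2\le(L+1)\delta$.
\item If $\|\tilde g-g\|_\infty\le\delta$, then $[\sigma(\tilde g)-\sigma(g)]\le[\tilde g-g]+\sqrt{(L+1)\delta}$.
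\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Seminorm.} If $\Psi_i$ dominates $u_i$ and $0<\theta<1$, then $\Psi_1/\theta+\Psi_2/(1-\theta)$ dominates $u$. Optimizing in $\theta$ gives the first assertion. The measure $\partial_k^2\Psi$ gives mass at most $2^d\|\partial_k\Psi\|_{L^\infty}$ to the interior of $Q$. Summing over $k$ gives $\|\nabla u\|_2^2\le\Lambda(\Psi)$ whenever $\Psi$ dominates $u$.

\step{Increments} By continuity, we may take $x$ and $x+v$ in the interior. By Jensen's inequality, domination is preserved near the segment between them when $u$ and $\Psi$ are mollified. For smooth functions,
\[
|u(x+v)-u(x)|^2\le\int_0^1(\partial_vu)^2(x+\tau v)\d\tau\le\partial_v\Psi(x+v)-\partial_v\Psi(x).
\]
Convexity gives $\partial_v\Psi(x+v)\le\Psi(x+2v)-\Psi(x+v)$ and $\partial_v\Psi(x)\geq\Psi(x)-\Psi(x-v)$. Now remove the mollification.

\step{Truncation} Take $\Phi$ from Lemma \ref{lem control} and $\phi$ with $\phi'=T_\delta/\delta$. On every line in direction $v$, the function $\Phi+\phi(g)$ is convex and piecewise quadratic. Its distributional second derivative is therefore at least its pointwise second derivative, which is $(\partial_vT_\delta g)^2/\delta$ almost everywhere. By Fubini's theorem, $\Psi=\delta\,(\Phi+\phi(g))$ dominates $T_\delta g$, and $\Lambda(\Psi)\le(L+1)\delta$.

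\step{Activation} Almost everywhere,
\begin{equation}\label{eq chain}
\nabla\big(\sigma(\tilde g)-\sigma(g)\big)=1_{\{\tilde g>0\}}\nabla(\tilde g-g)+\big(1_{\{\tilde g>0\}}-1_{\{g>0\}}\big)\nabla g,
\end{equation}
and the last term vanishes unless $|g|\le|\tilde g-g|$. Since $1_{\{|g|\le\delta\}}\nabla g=\nabla T_\delta g$ almost everywhere, (4) follows from (1) and (3).
\end{proof}

\subsection{Rademacher averages}
Maurey's sampling argument applies to the uniform norm and the convex energy at the same time.

\begin{lemma}\label{lem sampling}
Let $X$ be a random network with finitely many values, each of which has $L$ hidden layers, size at most $S\geq1$, and satisfies $\|X\|_\infty\le A$ and $[X]\le B$. For every $m\geq1$, there are values $X_1,\dots,X_m$ of $X$ such that $e=\E X-\frac1m\sum_iX_i$ satisfies
\[
\|e\|_\infty\le CA\sqrt{\frac{\log(2mS)}m},\qquad[e]\le CB\sqrt{\frac{\log(2mS)}m}.
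\]
\end{lemma}

\begin{proof}
Draw the $X_i$ independently. By Markov's inequality, it suffices to prove both bounds in expectation. By symmetrization \eqref{eq symm}, we may fix the $X_i$ and replace $e$ by $\frac1m\sum_i\xi_iX_i$ with independent random signs $\xi_i$.

Together, the $X_i$ have at most $mS$ non-constant neurons. Cutting $Q$ layer by layer along their zero sets, we obtain at most $(mS+1)^{dL}$ convex polytopes on which all $X_i$ are affine. Each is defined by at most $mS+2d$ inequalities, so it has at most $(mS+2d)^d$ vertices. The uniform norm is attained at a vertex, and \eqref{eq max} gives the first bound.

On one of the polytopes $P$, let $b_i=\nabla X_i$ and $H=\sum_ib_ib_i^T$. Set $Z_P=H^{-1/2}\sum_i\xi_ib_i$, where the inverse is taken on the range of $H$. Each coordinate of $Z_P$ is a Rademacher sum of variance at most $1$, and
\[
\Big(v\cdot\sum_i\xi_ib_i\Big)^2\le|Z_P|^2\,v^THv=|Z_P|^2\sum_i(v\cdot b_i)^2.
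\]
Hence, if $\Psi_i$ dominates $X_i$, then $\max_P|Z_P|^2\sum_i\Psi_i$ dominates $\sum_i\xi_iX_i$. It follows that $[\sum_i\xi_iX_i]\le\sqrt m\,B\max_P|Z_P|$, and \eqref{eq max} gives the second bound.
\end{proof}

\section{Dimension-independent approximation}\label{sec free}

\subsection{Multilevel sampling}
We sample many coarse approximations of the inner functions and few fine ones. This is the multilevel Monte-Carlo method of Heinrich and Giles \cite{Hei,Gil}, which has been applied to repeatedly nested expectations in \cite{SW,SWB}. The estimates for function values in this section follow the pattern of those works. What we add is the control of derivatives.

\begin{definition}
We say that $\T^L$ \emph{has order $r$} if for all $f\in\T^L$ and $N\geq2$ there is a network $f_N$ with $L$ hidden layers and size $\la N$ such that
\[
\|f-f_N\|_\infty\la N^{-r},\qquad[f-f_N]\la N^{-r/2},
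\]
with constants independent of $f$ and $N$. It suffices to check this when $N$ is a power of two.
\end{definition}

\begin{lemma}\label{lem multilevel}
Assume that $\T^{L-1}$ has order $r\in[1/2,1]$. For $f\in\T^L$ and $N=2^J$, there is a network $F$ with $L$ hidden layers and size $\la N$ such that $f-F=\sum_{j=1}^Je_j$, where $e=e_j$ satisfies
\begin{equation}\label{eq level}
\|e\|_\infty\la N^{-\frac12}\,n^{\frac12-r},\qquad[e]\la N^{-\frac12}\,n^{\frac{1-r}2}
\end{equation}
with $n=2^j$. If the approximating networks for $\T^{L-1}$ are trees with path-norm proxy $\la1$, then so is $F$.
\end{lemma}

\begin{proof}
Represent $f$ as in \eqref{eq expectation}. For each value of $g$ and $1\le j\le J$, let $g_j$ be the approximating network with parameter $2^j$, and let $g_0=0$. Put $Y_j=\eps\,(\sigma(g)-\sigma(g_j))$. By parts (3) and (4) of Lemma \ref{lem properties},
\[
\|Y_j\|_\infty\la2^{-jr},\qquad[Y_j]\la2^{-jr/2}\qquad(0\le j\le J).
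\]
The difference $X_j=Y_{j-1}-Y_j=\eps\,(\sigma(g_j)-\sigma(g_{j-1}))$ obeys the same bounds and is a network of size $\la2^j$. Furthermore,
\[
f=\sum_{j=1}^J\E X_j+\E Y_J.
\]
Using Lemma \ref{lem sampling}, replace $\E X_j$ by an average of $N2^{-j}$ values of $X_j$, and let $F$ be the sum of these $J$ averages. Then $F$ has size $\la N$, and the $j$-th sampling error satisfies \eqref{eq level} with $n=2^j$. The term $\E Y_J$ satisfies \eqref{eq level} with $n=N$, so we include it in $e_J$. If the $g_j$ are trees with path-norm proxy at most $\kappa$, then $F$ is a tree with path-norm proxy at most $2J\kappa$.
\end{proof}

\subsection{Direct approximation in Sobolev norms}

\begin{theorem}\label{thm A}
Let $L\geq1$, $\|f\|_{\W^L}\le1$ and $N\geq2$. There is a tree $f_N\in\NN_L(N)$ with path-norm proxy $\la1$ such that
\[
\|f-f_N\|_{W^{s,p}}\la N^{-\alpha(s,p)}
\]
for all admissible $(s,p)$, where $\alpha$ is given by \eqref{eq alpha}.
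\end{theorem}

\begin{remark}
The rate is $N^{-1/4}$ in $H^1$, $N^{-1/(2p)}$ in $W^{1,p}$ for $2\le p<\infty$, and $N^{-(1-s)/2}$ in $C^{0,s}$. The range of $(s,p)$ cannot be enlarged. Outside of it, $\sigma(x_1)$ does not belong to $W^{s,p}$, unless $(s,p)=(1,\infty)$. In that case there is no algebraic rate for $L\geq2$ and $d\geq4$, by Theorem \ref{thm lower}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm A}]
Affine functions are trees of size at most $d+1$, so $\T^0$ has order $1/2$. By Lemma \ref{lem multilevel} and induction, every $\T^L$ has order $1/2$, and the approximating networks are trees with path-norm proxy $\kappa\la1$. Replacing $N$ by $N/(C\log^C2N)$, and using the zero function if this is less than $2$, we can make the size at most $N$. By density, $\|f-f_N\|_\infty\la N^{-1/2}$ can be achieved for all $f$ in the unit ball of $\W^L$. Now apply Lemma \ref{lem interpolation} to $(f-f_N)/(1+\kappa)$.
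\end{proof}

\subsection{Constants independent of the dimension}

\begin{theorem}\label{thm C}
Let $d,L\geq1$, let $\P$ be a probability measure on $Q$, and let $\|f\|_{\W^L}\le1$. For $N\geq2$, there is a tree $f_N\in\NN_L(N)$ with path-norm proxy at most $C_L(\log N)^L$ such that
\[
\|f-f_N\|_{L^2(\P)}\le C_L\frac{(\log N)^L}{N^{1/2}},\qquad\|\nabla f-\nabla f_N\|_p\le C_L\frac{(\log N)^{L(1-1/p)}}{N^{1/(2p)}}\quad(2\le p<\infty).
\]
\end{theorem}

\begin{proof}
We claim that for $f\in\T^L$ and $J\geq0$, there is a random tree $F$ of depth $L$ with finitely many values, size at most $C_L(J+1)^L2^J$ and path-norm proxy at most $(2J+2)^L$, such that
\begin{equation}\label{eq random}
\sup_{x\in Q}\E|F(x)-f(x)|^2\le\delta^2,\qquad\E\|\nabla(F-f)\|_2^2\le\delta,\qquad\text{where }\delta^2=C_L(J+1)^L2^{-J}.
\end{equation}
For $L=0$, $f$ is the mean of a random element of $\{0,\pm1,\pm x_1,\dots,\pm x_d\}$, and we average $2^J$ independent copies.

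\step{One activation} Let $L\geq1$ and use \eqref{eq expectation}. Given $g$, let $g_0,\dots,g_J$ be the random trees provided by the claim for depth $L-1$, and let $g_{-1}=0$. They satisfy the two estimates in \eqref{eq random} with $\delta_j^2=C_L(J+1)^{L-1}2^{-j}$. Put $Y_j=\eps\,(\sigma(g)-\sigma(g_j))$, so that $\E Y_j(x)^2\le\delta_j^2$. Given $g$, Chebyshev's inequality bounds the probability that $|g(x)|\le|g_j(x)-g(x)|$ by
\[
\min\Big\{1,\frac{\delta_j^2}{g(x)^2}\Big\}=\int_{\delta_j}^\infty\frac{2\delta_j^2}{t^3}\,1_{\{|g(x)|\le t\}}\d t.
\]
By Lemma \ref{lem properties}, $\|1_{\{|g|\le t\}}\nabla g\|_2^2\le[T_tg]^2\le Lt$. Thus \eqref{eq chain} gives
\[
\E\|\nabla Y_j\|_2^2\le2\delta_j+2\int_{\delta_j}^\infty\frac{2\delta_j^2}{t^3}\,Lt\d t=(2+4L)\,\delta_j.
\]

\step{Summing the levels} For $0\le j\le J$, average $2^{J-j}$ copies of $Y_{j-1}-Y_j=\eps\,(\sigma(g_j)-\sigma(g_{j-1}))$, with all copies on all levels independent. Let $F$ be the sum of these averages. It has the required size and path-norm proxy, and $f-\E F=\E Y_J$. Adding the squared bias and the variances, we find
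\begin{align*}
\E|F(x)-f(x)|^2&\le\delta_J^2+6\sum_{j=0}^J2^{j-J}\delta_j^2\le7(J+1)\,\delta_J^2,\\
\E\|\nabla(F-f)\|_2^2&\le C_L\Big(\delta_J+\sum_{j=0}^J2^{j-J}\delta_j\Big)\le C_L\,\delta_J.
\end{align*}
This proves the claim.

\step{Choice of a tree} By Lemma \ref{lem interpolation}, we may assume that $f\in\T^L$. Take the largest $J$ for which the size bound is at most $N$, or $f_N=0$ if there is none. Then $\delta\le C_L(\log N)^LN^{-1/2}$. By Markov's inequality, some value $f_N$ of $F$ satisfies $\|f-f_N\|_{L^2(\P)}^2\le3\delta^2$ and $\|\nabla(f-f_N)\|_2^2\le3\delta$. Interpolation with $\|\nabla(f-f_N)\|_\infty\le C_L(\log N)^L$ covers $p>2$.
\end{proof}

\section{Approximation in fixed dimension}\label{sec fixed}

\subsection{The exponents}
Let $d\geq3$. Define $r_L=r_L(d)$ by
\begin{equation}\label{eq r}
r_1=\frac12+\frac3{2d},\qquad r_L=\frac12+\frac2d-\frac1{d\,r_{L-1}}.
\end{equation}
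The map $r_{L-1}\mapsto r_L$ is increasing, and $r_{L-1}-r_L=(r_{L-1}-\frac12)(r_{L-1}-\frac2d)/r_{L-1}$. Therefore
\begin{equation}\label{eq r order}
1\geq r_1>r_2>\dots>\max\{1/2,\,2/d\}.
\end{equation}
For $L\geq2$, put
\[
\beta_L(s)=\min\Big\{r_L-\frac sd,\ \Big(1-\frac s2\Big)r_{L-1}\Big\}.
\]

\begin{theorem}\label{thm B}
Let $d\geq3$, $L\geq2$, $\|f\|_{\W^L}\le1$ and $N\geq2$. There is a network $f_N\in\NN_L(N)$ such that $\|f-f_N\|_\infty\la N^{-r_L}$ and
\[
\|f-f_N\|_{W^{s,p}}\la N^{-\beta_L(s)}\qquad\text{for all }0<s\le1,\ 1\le p\le2/s.
\]
In particular, $\|f-f_N\|_{H^1}\la N^{-r_{L-1}/2}$.
\end{theorem}

\begin{remark}
These exponents are optimal by Theorem \ref{thm lower}. The two terms in $\beta_L$ agree at $s=2-1/r_{L-1}$, where both equal $1/2$. So the Monte-Carlo exponent is available precisely up to this order of differentiation, which is $6/(d+3)$ for $L=2$. Note that the exponent in $H^1$ is strictly larger than the value $r_L/2$ which interpolation from the uniform estimate would suggest. In contrast to Section \ref{sec free}, we claim no bound on the path-norm of $f_N$ here.
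\end{remark}

To prove the theorem, we correct the errors of the coarse levels in Lemma \ref{lem multilevel} by an additional network.

\subsection{Approximating functions of bounded convex energy}

\begin{lemma}\label{lem bump}
Let $a$ be supported in the unit ball of $\R^d$, with $\|a\|_{C^{d+3}}\le1$. For $n\geq1$, there is $\tilde a\in\NN_2(Cn)$ which vanishes outside of $Q$, is $C$-Lipschitz, and satisfies $|a-\tilde a|\le Cn^{-1/2}$ on $\R^d$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm shallow}, there is $g\in\NN_1(Cn)$ with $\Lambda(g)\le C$ and $\tau:=\|a-g\|_\infty\le Cn^{-1/2}$. Set
\[
q(x)=\Lambda(g)\sum_{k=1}^d\big(\sigma(x_k-1)+\sigma(-x_k-1)\big),\qquad\tilde a=\sigma(g-\tau-q)-\sigma(-g-\tau-q).
\]
On $Q$ we have $q=0$ and $|\tilde a-g|\le\tau$. Since $|g|\le\tau$ on $\partial Q$, we have $|g|\le\tau+q$ outside of $Q$, so $\tilde a=0$ there.
\end{proof}

\begin{theorem}\label{thm jackson}
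Let $d\geq3$, let $u$ be Lipschitz on $Q$ and $N\geq2$. There is a network $\tilde u$ with two hidden layers and size $\la N$ such that
\[
\|u-\tilde u\|_\infty\la N^{-1/d}\,[u],\qquad[\tilde u]\la[u].
\]
\end{theorem}

\begin{remark}
A function of bounded convex energy may vary rapidly across thin layers, so the mesh has to be anisotropic. We obtain it from the self-concordance of the log-Laplace transform, as in the entropic barrier of Bubeck and Eldan \cite{BE}. The resulting ellipsoids play the part of Macbeath regions in polytope approximation \cite{AAFM}. The partition of unity is the one for slowly varying metrics in \cite[Section 1.4]{Hor}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm jackson}]
If $[u]=0$, then $u$ is constant. Otherwise we scale to $[u]=1/2$ and choose a dominating $\Psi$ with $\Lambda(\Psi)\le1$ and $\Psi(0)=0$.

\step{Smoothing} Let $R=\sqrt d+1$ and $B_R=\{|x|\le R\}$. The set
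\[
K=\big\{(y,b)\in\R^d\times\R:\ |y|\le1,\ b\geq-3R,\ y\cdot x+b\le\Psi(x)\text{ for all }x\in B_R\big\}
\]
is compact and convex. It contains $\{|y|\le1\}\times[-3R,-2R]$, and it contains the coefficients of all tangent planes to $\Psi$ over $B_R$. For $0<t\le1$, let
\[
G_t(x)=\log\Big(\frac1{|K|}\int_K\exp\Big(\frac{y\cdot x+b}t\Big)\d y\d b\Big).
\]
For $x\in B_R$, the function $y\cdot x+b$ has maximum $\Psi(x)$ and oscillation at most $5R$ on $K$. Restricting the integral to the copy of $K$ shrunk by the factor $t$ towards a maximizer, we see that
\begin{equation}\label{eq laplace}
0\le\Psi-t\,G_t\le t\,\big(5R+(d+1)\log(1/t)\big)\qquad\text{on }B_R.
\end{equation}
The first three derivatives of $G_t$ at $x$ are the mean and the second and third central moments of $y/t$ under the log-concave probability density proportional to $1_K\exp((y\cdot x+b)/t)$. So $G_t$ is convex and $|\nabla G_t|\le1/t$. By the Cauchy--Schwarz inequality and \eqref{eq borell}, there is an absolute constant $C_0\geq1$ with
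\begin{equation}\label{eq concordant}
|\partial_w\partial_v^2G_t|\le C_0\,\partial_v^2G_t\,(\partial_w^2G_t)^{1/2}\qquad\text{for all }v,w\in\R^d.
\end{equation}

\step{Local norms} For $j\geq0$, define
\[
F_j(x)=\frac{|x|^2}2+\sum_{i=0}^jG_{4^{-i}}(x),\qquad|v|_{j,x}=\big(\partial_v^2F_j(x)\big)^{1/2},\qquad E_j(x,\rho)=\{z:|z-x|_{j,x}<\rho\}.
\]
Then $|v|\le|v|_{j,x}\le|v|_{j+1,x}$, we have $|\nabla F_j|\le C4^j$ on $B_R$, and $F_j$ inherits \eqref{eq concordant}. With $c_0=1/(2C_0)$, we claim that
\begin{equation}\label{eq slow}
\tfrac12|v|_{j,x}\le|v|_{j,z}\le2|v|_{j,x}\qquad\text{for }z\in E_j(x,c_0).
\end{equation}
Indeed, let $w=z-x\ne0$. By \eqref{eq concordant}, the derivative of $\tau\mapsto1/|w|_{j,x+\tau w}$ is bounded by $C_0/2$, so $|w|_{j,x+\tau w}\le2c_0$ for $0\le\tau\le1$. By \eqref{eq concordant} again, the derivative of $\tau\mapsto\log|v|_{j,x+\tau w}$ is bounded by $C_0c_0<\log2$.

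\step{Covering} Let $\rho=c_0/(12\sqrt d)$. Choose a maximal family of points $x_{ji}\in Q$ for which the ellipsoids $E_j(x_{ji},\rho)$ are disjoint, and set $U_{ji}=E_j(x_{ji},c_0)\subseteq B_R$. We draw three conclusions from \eqref{eq slow}.
\begin{itemize}
\item The sets $E_j(x_{ji},5\rho)$ cover $Q$. For if $x\in Q$, then $E_j(x,\rho)$ meets some $E_j(x_{ji},\rho)$, and the norms at $x$ and $x_{ji}$ agree up to a factor $4$.
\item For fixed $j$, every point $z$ lies in at most $C$ of the sets $U_{ji}$. For in the norm $|\cdot|_{j,z}$, the centres of these sets are within $2c_0$ of $z$, and the balls of radius $\rho/2$ around them are disjoint.
\item There are at most $C2^{jd}$ points $x_{ji}$. For the integral of $\sqrt{\det\nabla^2F_j}$ over each $E_j(x_{ji},\rho)$ is at least $c$, while the injectivity of $\nabla F_j$ gives
\[
\int_{B_R}\sqrt{\det\nabla^2F_j}\d x\le|B_R|^{\frac12}\Big(\int_{B_R}\det\nabla^2F_j\d x\Big)^{\frac12}=|B_R|^{\frac12}\,|\nabla F_j(B_R)|^{\frac12}\le C2^{jd}.
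\]
\end{itemize}

\step{Oscillation} Let $x\in Q\cap E_j(x_{ji},6\rho)$ and $v=x-x_{ji}$. The points $x_{ji}+\tau v$ with $-1\le\tau\le2$ lie in $U_{ji}$, where $\partial_v^2G_{4^{-j}}\le4|v|_{j,x_{ji}}^2\le C$. We apply Lemma \ref{lem properties}(2) at $x_{ji}$ and replace $\Psi$ by $4^{-j}G_{4^{-j}}$ according to \eqref{eq laplace}. This gives
\begin{equation}\label{eq osc}
|u(x)-u(x_{ji})|\le C\eta_j,\qquad\eta_j:=\sqrt{j+1}\;2^{-j}.
\end{equation}

\step{Decomposition into bumps} Fix a smooth function $0\le\chi\le1$ which has compact support in the open unit ball and equals $1$ on the ball of radius $5/6$. Put
\[
Z_{ji}(x)=\frac{\nabla^2F_j(x_{ji})^{1/2}(x-x_{ji})}{6\rho},\qquad\chi_{ji}=\chi\circ Z_{ji},\qquad\varphi_{ji}=\chi_{ji}\prod_{l<i}(1-\chi_{jl}).
\]
Then $\sum_i\varphi_{ji}=1$ on $Q$. By \eqref{eq osc}, the function $u_j=\sum_iu(x_{ji})\varphi_{ji}$ satisfies $\|u-u_j\|_\infty\le C\eta_j$. Define $a_{0i}=(u(x_{0i})-u(0))\varphi_{0i}$ and, for $j\geq1$,
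\[
a_{ji}=\varphi_{ji}\sum_l\big(u(x_{ji})-u(x_{j-1,l})\big)\varphi_{j-1,l},
\]
where we sum over those $l$ for which $\varphi_{ji}\varphi_{j-1,l}$ does not vanish identically on $Q$. Then
\[
u_J=u(0)+\sum_{j=0}^J\sum_ia_{ji}\qquad\text{on }Q.
\]
The coefficients in $a_{ji}$ are bounded by $C\eta_j$, by \eqref{eq osc} if $j\geq1$ and by Lemma \ref{lem properties}(2) if $j=0$. Near any point, $a_{ji}$ involves at most $C$ of the functions $\chi_{j'l}$ with $j'\in\{j-1,j\}$. If the supports of $\chi_{j'l}$ and $\chi_{ji}$ share a point $z$, then
\[
|v|_{j',x_{j'l}}\le2|v|_{j',z}\le2|v|_{j,z}\le4|v|_{j,x_{ji}},
\]
so the affine map $Z_{j'l}\circ Z_{ji}^{-1}$ is $4$-Lipschitz. Consequently $a_{ji}\circ Z_{ji}^{-1}$, which is supported in the unit ball, has $C^{d+3}$-norm at most $C\eta_j$.

\step{The network} Let $J=\lceil d^{-1}\log_2N\rceil$. We apply Lemma \ref{lem bump} to $a_{ji}\circ Z_{ji}^{-1}/(C\eta_j)$ with $n=2^{(J-j)d}$ and undo the scaling and the change of variables. This yields $\tilde a_{ji}\in\NN_2(C2^{(J-j)d})$, supported in $Z_{ji}^{-1}(Q)\subseteq U_{ji}$, such that
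\[
|a_{ji}-\tilde a_{ji}|\le C\eta_j2^{-(J-j)d/2}\le C\eta_J,\qquad|\partial_v\tilde a_{ji}(x)|\le C\eta_j|v|_{j,x}.
\]
Let $\tilde u=u(0)+\sum_{j\le J}\sum_i\tilde a_{ji}$. Its size is at most $C(J+1)2^{Jd}\la N$. The bounded overlap of the $U_{ji}$ gives $\|u-\tilde u\|_\infty\le C(J+1)\eta_J\la N^{-1/d}$, and also
\[
\Big(\partial_v\sum_i\tilde a_{ji}\Big)^2\le C\eta_j^2\,\partial_v^2F_j.
\]
The supremum of the tangent planes to $F_j$ over $Q$ is a convex extension of $F_j|_Q$ with $\Lambda\le C4^j$. Hence $[\sum_i\tilde a_{ji}]^2\le C\eta_j^24^j=C(j+1)$, and summing over $j$ shows that $[\tilde u]\la1$.
\end{proof}

\subsection{Direct approximation at the optimal rate}

\begin{proof}[Proof of Theorem \ref{thm B}]
Along with the theorem, we show by induction that $\T^L$ has order $r_L$. For $L=1$, Theorem \ref{thm shallow} gives the uniform estimate, with $(f-f_N)/C\in\T^1$. Truncation at the height of its uniform norm does not change this function on $Q$. Lemma \ref{lem properties}(3) therefore gives $[f-f_N]^2\le CN^{-r_1}$.

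\step{Correcting the coarse levels} Let $L\geq2$, $r=r_{L-1}$, $f\in\T^L$ and $N=2^J$. Take $F$ and $e_j$ from Lemma \ref{lem multilevel}, and set
\[
k=N^{2/(dr)},\qquad u=\sum_{2^j\le k}e_j.
\]
By \eqref{eq r order}, we have $k\le N$ and $r\le1$, so $[u]\la N^{-1/2}k^{(1-r)/2}$. Let $\tilde u$ be given by Theorem \ref{thm jackson}. Since $N^{-1/d}=k^{-r/2}$, the function $u-\tilde u$ satisfies \eqref{eq level} with $n=k$. The network $f_N=F+\tilde u$ has $L$ hidden layers and size $\la N$, and
\[
f-f_N=(u-\tilde u)+\sum_{2^j>k}e_j
\]
is a sum of at most $J+1$ functions $e$, each of which satisfies \eqref{eq level} for some $n\in[k,N]$. By \eqref{eq r} and \eqref{eq r order},
\[
\|f-f_N\|_\infty\la N^{-\frac12}k^{\frac12-r}=N^{-r_L},\qquad[f-f_N]\la N^{-r/2}\le N^{-r_L/2}.
\]
Thus $\T^L$ has order $r_L$.

\step{Sobolev norms} Let $0<s\le1$ and $sp\le2$. By \eqref{eq GN} and Lemma \ref{lem properties}(1), each summand satisfies
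\[
\|e\|_{W^{s,p}}\le C\|e\|_\infty+C\|e\|_\infty^{1-s}[e]^s\la N^{-\frac12}\,n^{\frac12-r+\frac{sr}2}.
\]
The right hand side is monotone in $n$. It equals $N^{-r_L+s/d}$ at $n=k$ and $N^{-(1-s/2)r}$ at $n=N$, so it is at most $N^{-\beta_L(s)}$. As in the proof of Theorem \ref{thm A}, the size can be reduced to $N$ at the price of logarithmic factors.

Finally, a general $f$ in the unit ball of $\W^L$ is within uniform distance $N^{-2}$ of an element of $\T^L$. By Lemma \ref{lem interpolation}, the distance is $\la N^{-1}$ in all norms considered here, which is negligible.
\end{proof}

\section{Lower bounds}\label{sec lower}

\subsection{Optimality of the exponents}
The competing networks may have any fixed depth $L'$ and arbitrarily large weights.

\begin{theorem}\label{thm lower}
Let $d\geq3$, $L\geq2$, $L'\geq1$ and $N\geq2$. Let $(s,p)$ be admissible or equal to $(1,\infty)$, and put
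\[
\mathcal E(N)=\sup_{\|f\|_{\W^L}\le1}\ \inf_{\tilde f\in\NN_{L'}(N)}\|f-\tilde f\|_{W^{s,p}}.
\]
\begin{enumerate}
\item $\mathcal E(N)\ga N^{-\beta_L(s)}$.
\item If $d\geq4$, then also $\mathcal E(N)\ga N^{-(1+1/p-s)\,r'}$, where $r'=r_{L-1}(d-1)$ is the exponent \eqref{eq r} for dimension $d-1$.
\end{enumerate}
\end{theorem}

Since $r_{L-1}(d)\to1/2$ as $d\to\infty$, we obtain the following.

\begin{corollary}\label{cor sharp}
Let $L\geq2$, let $(s,p)$ be admissible and $\gamma>\alpha(s,p)$. Then $N^\gamma\mathcal E(N)\to\infty$ in every sufficiently large dimension.
\end{corollary}

\begin{remark}
For a bounded coercive quadratic energy on $H^1(Q)$, the excess energy of a trial function is comparable to its squared $H^1$-distance from the minimizer. If the minimizer is only known to lie in the unit ball of $\W^L$, the best excess energy which the Ritz method on $\NN_L(N)$ can guarantee is therefore $N^{-r_{L-1}}$, up to logarithms.
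\end{remark}

\subsection{Modulated waves}
Our examples are plane waves whose amplitude is computed by the preceding layers. Maiale \cite{Mai} uses a second layer in a similar way, to vary the amplitude along a ridge. Products were expressed through squares in \cite[Section 4.1]{EW}, and we keep track of the uniform norms in that argument. The $\W^L$-norm of a complex function is the sum of the norms of its real and imaginary parts.

\begin{lemma}\label{lem product}
For $L\geq2$, we have $\|gh\|_{\W^L}\le C\big(\|g\|_\infty\|h\|_{\W^{L-1}}+\|h\|_\infty\|g\|_{\W^{L-1}}\big)$.
\end{lemma}

\begin{proof}
We may take $g$ and $h$ real with $\|g\|_\infty=\|h\|_\infty=1$, so that their $\W^{L-1}$-norms are at least $1$. For $w=g\pm h$,
\[
w^2=2\int_0^2\big(\sigma(w-b)+\sigma(-w-b)\big)\d b,\qquad\|\sigma(\pm w-b)\|_{\W^L}\le\|w\|_{\W^{L-1}}+2.
\]
The claim follows from $4gh=(g+h)^2-(g-h)^2$.
\end{proof}

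Let $\psi_\nu(x)=\exp(2\pi i\,\nu\cdot x)$ for $\nu\in\mathbb Z^d$. Taylor's formula with integral remainder in the direction of $\nu$ shows that $\|\psi_\nu\|_{\W^L}\le C(1+|\nu|)^2$ for $L=1$, and hence for all $L\geq1$. For a power of two $n$, an integer $\lambda\geq0$ and independent random signs $\xi_\nu$, let
\[
h_n=n^{-d/2}\sum_{\nu\in\{0,\dots,n-1\}^d}\xi_\nu\psi_\nu,\qquad M_L(n,\lambda)=\E\|\psi_{\lambda\mathbf e_1}h_n\|_{\W^L},\qquad\ell_n=\sqrt{\log2n},
\]
where $\mathbf e_1$ is the first unit vector.

\begin{lemma}\label{lem waves}
Let $d\geq3$. Then $\E\|h_n\|_\infty\le C\ell_n$, and
\begin{align}
M_L(n,\lambda)&\le C\ell_n\,n^{dr_L}&&\text{if }L\geq1,\ \lambda\le n,\label{eq M1}\\
M_L(n,\lambda)&\le C\ell_n\,\big(n^{dr_{L-1}}+\lambda^2\big)&&\text{if }L\geq2.\label{eq M2}
\end{align}
\end{lemma}

\begin{proof}
The function $h_n$ is $Cn^{1+d/2}$-Lipschitz. The first bound thus follows from \eqref{eq max} on a grid with $Cn^C$ points. For $L=1$, \eqref{eq M1} follows from Theorem \ref{thm shallow}(2) after multiplication by a cut-off function, since $\psi_{\lambda\mathbf e_1}h_n$ has mean square $1$ and frequencies at most $Cn$.

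Let $L\geq2$ and $r=r_{L-1}$, and assume \eqref{eq M1} for $L-1$. For a power of two $\mu\le n$, split the frequencies into $m=(n/\mu)^d$ cubes of side $\mu$. Then
\[
\psi_{\lambda\mathbf e_1}h_n=m^{-1/2}\sum_{l=1}^m\psi_{\nu_l}h^{(l)},
\]
where $|\nu_l|\le C(n+\lambda)$ and each $h^{(l)}$ has the law of $h_\mu$. By Lemma \ref{lem product},
\[
M_L(n,\lambda)\le C\ell_n\,(n/\mu)^{d/2}\big(\mu^{dr}+(n+\lambda)^2\big).
\]
Recall that $dr>2$. The choice $\mu=n$ gives \eqref{eq M2}. For $\lambda\le n$, take the largest power of two $\mu\le n^{2/(dr)}$. The bound becomes $C\ell_nn^{d/2-1/r+2}=C\ell_nn^{dr_L}$.
\end{proof}

\subsection{Hard target functions}
We compare a packing of these waves with the pseudo-dimension of networks, following Maiorov and Ratsaby \cite{MR}.

\begin{lemma}\label{lem hard}
Let $d\geq3$, $L,L'\geq1$ and $N\geq2$. There is a power of two $n$ with $N\le n^d\la N$ such that for every integer $\lambda\geq n$, some real function $f$ satisfies
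\[
\|f\|_\infty\la1,\qquad\|f\|_{\W^L}\le4M_L(n,\lambda),\qquad\inf_{\tilde f\in\NN_{L'}(N)}\|f-\tilde f\|_{W^{s,p}}\ga\lambda^s
\]
for all $0\le s<2$ and $1\le p\le\infty$.
\end{lemma}

\begin{proof}
Let $f_\xi=\operatorname{Re}(\psi_{\lambda\mathbf e_1}h_n)$. By Markov's inequality, at least half of the sign vectors satisfy $\|f_\xi\|_\infty\le C\ell_n$ and $\|f_\xi\|_{\W^L}\le4M_L(n,\lambda)$. By Hoeffding's inequality, a Hamming ball of radius $n^d/4$ has probability at most $\exp(-n^d/8)$. So these vectors contain a set $\Xi$ of at least $\frac12\exp(n^d/8)$ elements with mutual Hamming distances at least $n^d/4$.

Let $v=\mathbf e_1/(4\lambda)$ and consider $w_\xi=\Delta_vf_\xi$ on $Q'=[-\frac12,\frac12]^d$ with Lebesgue measure. The functions $\cos(2\pi(\nu+\lambda\mathbf e_1)\cdot x)$ are orthogonal on $Q'$, with squared norm $1/2$. The operator $\Delta_v$ multiplies them by
\[
-4\sin^2\Big(\frac{\pi(\nu_1+\lambda)}{4\lambda}\Big)\in[-4,-2].
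\]
For distinct $\xi,\xi'\in\Xi$, it follows that $\|w_\xi-w_{\xi'}\|_{L^2(Q')}^2\geq2$. Since $|w_\xi|\le B:=C\ell_n$, we obtain $\|w_\xi-w_{\xi'}\|_{L^1(Q')}\geq1/B$.

If $\tilde f\in\NN_{L'}(N)$, then $\Delta_v\tilde f\in\NN_{L'}(CN)$. Suppose that each $w_\xi$ with $\xi\in\Xi$ were within $1/(4B)$ of some $\Delta_v\tilde f$ in $L^1(Q')$. The truncations of these networks at height $B$ would be $1/(2B)$-separated, and Theorem \ref{thm capacity} would give
\[
n^d/8-\log2\le CN\log N\,\log(4B^2).
\]
This is false if $n$ is the least power of two with $n^d\geq C'N(\log 2N)^2$ and $C'$ is large. Hence there is $\xi\in\Xi$ such that $\omega(f_\xi-\tilde f,1/(4\lambda))_1\geq c/B$ for all $\tilde f\in\NN_{L'}(N)$. We conclude by \eqref{eq besov} if $s>0$, and by $\omega(u,t)_1\le C\|u\|_1$ if $s=0$.
\end{proof}

For the second part of Theorem \ref{thm lower}, we encode a hard function in the position of a kink. This resembles the lower bounds for classifiers with Barron boundary in \cite{PV}.

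\begin{proof}[Proof of Theorem \ref{thm lower}]
\textbf{Oscillating targets.} Divide the function in Lemma \ref{lem hard} by its $\W^L$-norm. For $\lambda=n$, \eqref{eq M1} gives
\[
\mathcal E(N)\ga n^{s-dr_L}\ga N^{-r_L+s/d}.
\]
For $\lambda=\lceil n^{dr_{L-1}/2}\rceil\geq n$, \eqref{eq M2} gives
\[
\mathcal E(N)\ga\lambda^{s-2}\ga N^{-(1-s/2)r_{L-1}}.
\]

\step{Targets with one kink} Write $x=(x_1,x')$. We apply Lemma \ref{lem hard} in dimension $d-1$ and depth $L-1$, with $\lambda=n$, $(s,p)=(0,1)$, and $CN$ in place of $N$. We scale the resulting function $h(x')$ to $\|h\|_{\W^{L-1}}=1/5$ and set $\delta=\|h\|_\infty\le1/5$. By the lemma and \eqref{eq M1},
\[
\delta\geq\inf_{\tilde h\in\NN_{L'}(CN)}\|h-\tilde h\|_1\ga\max\{\delta,\,N^{-r'}\}.
\]
The function $f(x)=\sigma(x_1-h(x'))$ has $\W^L$-norm at most $3$. For $v=3\delta\,\mathbf e_1$ and $\delta\le x_1\le2\delta$, we have $x\pm v\in Q$ and
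\[
\Delta_vf(x)=h(x')+3\delta-x_1.
\]
Let $\tilde f\in\NN_{L'}(N)$. For each such $x_1$, the function $\Delta_v\tilde f(x_1,\cdot)-3\delta+x_1$ belongs to $\NN_{L'}(CN)$, so $\|\Delta_v(f-\tilde f)(x_1,\cdot)\|_1\ga\delta$. Integrating over $x_1$ gives $\omega(f-\tilde f,3\delta)_p\ga\delta^{1+1/p}$. As before, this implies $\|f-\tilde f\|_{W^{s,p}}\ga\delta^{1+1/p-s}$, which proves the second claim.
\end{proof}

\section{Conclusion}\label{sec conclusion}

Functions in neural tree spaces can be approximated together with their derivatives, with exponents bounded below independently of dimension and depth. The best such exponents are the same for all $L\geq2$, and they are smaller than the Monte-Carlo exponent for every positive order of differentiation. Two mechanisms account for the loss: a second hidden layer can place a complicated amplitude on a fast wave, and it can place a kink along a complicated surface. The first determines $\alpha(s,p)$ for $sp\le2$, the second for $sp\geq2$.

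We have not settled the following points.
\begin{enumerate}
\item The upper and lower bounds differ by powers of $\log N$.
\item In fixed dimension, we determined the exponent only for $d\geq3$, $s\le1$ and $sp\le2$.
\item The theorem in \cite{EW} does not increase the path-norm. Theorems \ref{thm A} and \ref{thm C} increase it by a polylogarithmic factor, and we do not know whether such a factor suffices in Theorem \ref{thm B}.
\item The results assert the existence of good networks. They do not say whether training finds them.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AAFM} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Trans. Algorithms} 18, 2022.
\bibitem{Bar} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
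\bibitem{BK} A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. Amer. Math. Soc., 2014.
\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{DeS} R. A. DeVore and R. C. Sharpley. Besov spaces on domains in $\R^d$. \emph{Trans. Amer. Math. Soc.} 335, 1993.
\bibitem{DS} T.-C. Dinh and N. Sibony. Decay of correlations and the central limit theorem for meromorphic maps. \emph{Comm. Pure Appl. Math.} 59, 2006.
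\bibitem{EW} W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. \emph{CSIAM Trans. Appl. Math.} 1, 2020. arXiv:2007.15623.
\bibitem{Gil} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{Haj} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5, 1996.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{Hei} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}. Springer, 2001.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{JS} H. Johnen and K. Scherer. On the equivalence of the $K$-functional and moduli of continuity and some applications. In \emph{Lecture Notes in Math.} 571. Springer, 1977.
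\bibitem{LY} X. Li and Y. Yang. Error bounds in Sobolev norms for approximations with norm constrained ReLU neural networks. arXiv:2609.19937.
\bibitem{Mai} F. P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
\bibitem{MR} V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constr. Approx.} 15, 1999.
\bibitem{MSX} T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. \emph{SIAM J. Math. Anal.} 58, 2026.
\bibitem{NN} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{PV} P. Petersen and F. Voigtlaender. Optimal learning of high-dimensional classification problems using deep neural networks. arXiv:2112.12555.
\bibitem{Sie} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.} 62, 2025. arXiv:2307.15285.
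\bibitem{SWB} Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
\bibitem{SW} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{Proc. ICML}, 2023.
\end{thebibliography}

\appendix
\section{A brief review of the quoted results}

\subsection{Sobolev norms}
For $0<s<2$ and $1\le p\le\infty$, the embeddings $B^s_{p,1}(Q)\subseteq W^{s,p}(Q)\subseteq B^s_{p,\infty}(Q)$ take the following form in terms of second differences, see \cite{JS,DeS}:
\begin{equation}\label{eq besov}
c\sup_{0<t\le1}\frac{\omega(u,t)_p}{t^s}\le\|u\|_{W^{s,p}}\le C\Big(\|u\|_p+\int_0^1\frac{\omega(u,t)_p}{t^{s+1}}\d t\Big).
\end{equation}
For Lipschitz $u$, $0<s\le1$ and $1\le p\le2/s$, we use the Gagliardo--Nirenberg inequality
\begin{equation}\label{eq GN}
\|u\|_{W^{s,p}}\le C\|u\|_\infty+C\|u\|_\infty^{1-s}\|\nabla u\|_2^s.
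\end{equation}
For $s=1$, this is H\"older's inequality. For $s<1$, let $M$ be the maximal function of $1_Q|\nabla u|$, so that $|u(x)-u(y)|\le C|x-y|(M(x)+M(y))$ almost everywhere \cite{Haj}. The $p$-th power of the Slobodeckij seminorm is then at most
\[
C\int_Q\int_{\R^d}\frac{\min\{\|u\|_\infty,\,|z|M(x)\}^p}{|z|^{d+sp}}\d z\d x\le C\|u\|_\infty^{(1-s)p}\int_QM^{sp}\d x,
\]
and $\|M\|_2\le C\|\nabla u\|_2$ gives \eqref{eq GN}.

\subsection{Networks with one hidden layer}
Up to constants depending on $d$, the norm of $\W^1$ is the variation norm used in the following two results.

\begin{theorem}\label{thm shallow}
\begin{enumerate}
\item \cite[Theorem 3]{Sie} If $\|f\|_{\W^1}\le1$ and $n\geq1$, there is a tree $f_n\in\NN_1(Cn)$ with path-norm proxy at most $C$ and $\|f-f_n\|_\infty\le Cn^{-\frac12-\frac3{2d}}$.
\item \cite{MSX} $\|f\|_{\W^1}\le C\|f\|_{H^{(d+3)/2}(\R^d)}$.
\end{enumerate}
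\end{theorem}

\subsection{Probability}
Let $X_i$ be independent copies of a random vector $X$ with finitely many values, and let $\xi_i$ be independent uniform signs, independent of the $X_i$. Every seminorm satisfies the symmetrization inequality
\begin{equation}\label{eq symm}
\E\Big\|\sum_i(X_i-\E X)\Big\|\le2\,\E\Big\|\sum_i\xi_iX_i\Big\|.
\end{equation}
For a finite set $A\subseteq\R^m$, Massart's lemma states that
\begin{equation}\label{eq max}
\E\max_{a\in A}\Big|\sum_i\xi_ia_i\Big|\le\sqrt{2\log(2\,\#A)}\ \max_{a\in A}|a|.
\end{equation}
If $Z$ is a real affine function of a random vector with log-concave density, Borell's lemma \cite[Section 2.4]{BGVV} gives, with an absolute constant $C$,
\begin{equation}\label{eq borell}
(\E Z^4)^{1/4}\le C\,(\E Z^2)^{1/2}.
\end{equation}

\subsection{Capacity of networks}

\begin{theorem}\label{thm capacity}
Let $\P$ be a probability measure on $\R^d$, let $S\geq2$ and $0<\eps\le B$. If $f_1,\dots,f_m\in\NN_{L'}(S)$ and the functions $T_Bf_i$ have mutual $L^1(\P)$-distances at least $\eps$, then $\log m\le CS\log S\,\log(2B/\eps)$.
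\end{theorem}

Indeed, after unused neurons are deleted, there are at most $(CS)^{CS}$ ways to place the non-zero parameters. For each placement, the networks form a class of pseudo-dimension $V\le CL'S\log S$ \cite{BHLM}, and truncation does not increase the pseudo-dimension. By \cite{Hau}, an $\eps$-separated subset of a class with pseudo-dimension $V$ and values in $[-B,B]$ has at most $C(V+1)(CB/\eps)^V$ elements.

\end{document}
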